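\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\PN}{P_{\mathcal N}}
\newcommand{\PM}{P_{\mathcal M}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Strong Convergence of the Progressive Hedging Algorithm with or without
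Anchoring for Multi-stage Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Huang and Zhang proved that a relaxed inertial inexact progressive hedging
algorithm (PHA) converges strongly on a general probability space, provided that it
contains a Halpern anchoring term whose weights have a divergent sum. We remove this
requirement for monotone mappings that act scenario by scenario. For any number of
stages and any vanishing weights, zero weights included, the primal-dual iterates
converge to a solution in $\cL^p$ for every $1\le p<2$. If the constraints are
bounded, the decisions converge in $\cL^2$. If they are also stagewise polyhedral, so
do the multipliers. For smooth convex programs with bounded constraints and summable
weights, the decisions converge almost surely. All of this applies to the original
PHA. Counterexamples show that the scenario structure is needed and that the range
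$p<2$ is optimal.
\end{abstract}

\textbf{Key words:} Multi-stage stochastic variational inequality; progressive
hedging; Halpern iteration; strong convergence; almost sure convergence.

\vspace{0.5em}
\textbf{AMS subject classifications:} 65K15; 90C15; 47H05; 47J25

\section{Introduction}

Multi-stage stochastic variational inequalities (SVIs), introduced by Rockafellar and
Wets \cite{RW17}, describe optimal decisions and equilibria when information arrives in
stages. The unknown is a random vector adapted to a filtration. On a general
probability space the problem is infinite-dimensional, so the mode of convergence of an
algorithm matters. Weak convergence in $\cL^2$ controls only averages of the computed
decisions. It allows them to stay far from the solution in every scenario.

The standard decomposition method for these problems is the progressive hedging
algorithm (PHA). It is due to Rockafellar and Wets \cite{RW91} for convex programs and
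to Rockafellar and Sun \cite{RS19} for monotone SVIs. These papers work with finitely
many scenarios, as do the recent inexact and variable-metric versions \cite{BLP,ZYS}.

The PHA is a proximal point algorithm (PPA) for a partial inverse in the sense of
Spingarn \cite{Spingarn}. Hence it converges weakly on any probability space. General
Hilbert space theory gives no more: the PPA may fail to converge in norm \cite{Guler},
and so may the Douglas--Rachford method for a subspace and a cone \cite{BLW}. Norm
convergence is known under extra hypotheses such as strong monotonicity, or for special
feasibility problems in Hilbert lattices \cite{BST}. The usual remedy is Halpern's
device \cite{Halpern} of averaging each iterate with the starting point, with weights
$\alpha_k\to0$ such that $\sum_k\alpha_k=\infty$. See \cite{Xu,WC} for the PPA, and
\cite{YLHLT} for residual rates.

Chen and Zhang brought this remedy to the PHA (see the account in
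\cite[Section 1 and Remark 3.2]{CHZ}), and Chen, Huang and Zhang \cite{CHZ} added
inertia. The main result of the latter paper, \cite[Theorem 3.7]{CHZ}, states that the
resulting method converges strongly in $\cL^2$ for monotone Lipschitz mappings. The
condition $\sum_k\alpha_k=\infty$ is essential to its proof. For the original and the
relaxed PHA, \cite[Remark 3.2]{CHZ} records weak convergence only, and we know of no
stronger result for them under plain monotonicity.

In this paper we extend that theorem to all vanishing weights, including
$\alpha_k\equiv0$. Theorem~\ref{main} contains \cite[Theorem 3.7]{CHZ}. Its new part
concerns mappings of the form $F(x)(\omega)=f(\omega,x(\omega))$, which is the case in
which the PHA splits into scenario subproblems. For these mappings, whether or not
$\sum_k\alpha_k$ diverges,
\begin{itemize}
\item decisions and multipliers converge in $\cL^p$ for every $1\le p<2$, with no
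compactness, uniqueness, strict monotonicity or error bound assumed;
\item the decisions converge in $\cL^2$ if the constraints are bounded, or more
generally if $f$ is coercive on them;
\item if moreover the constraints are stagewise polyhedral, the multipliers converge in
$\cL^2$ too. This is the full conclusion of \cite[Theorem 3.7]{CHZ}.
\end{itemize}
For summable weights we also prove almost sure convergence of the decisions in coercive
paramonotone problems. Three examples show that the structural hypotheses in the list
cannot be deleted.

The proof is an induction over the stages. It turns weak convergence conditional on one
$\sigma$-algebra of the filtration into weak convergence conditional on the next. It
uses a weighted form of Minty's passage to the limit in a monotonicity inequality, and
two devices from arbitrage theory: projection onto the range of a conditional second
moment matrix (cf.\ \cite{Schach}) and random subsequences \cite{KS}. Our bound on the
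multipliers is related to the perceptron boundedness theorem \cite{BL} and to error
diffusion on polytopes \cite{Adler}.

Section 2 collects preliminaries and describes the model. Section 3 presents the
algorithm and derives the main theorem from a result on sequences, Theorem~\ref{key}.
Section 4 contains the examples. Theorem~\ref{key} is proved in Section 5.

\section{Preliminaries}

We first give the tools from variational analysis and then the stochastic model.

\subsection{Set-valued and Variational Analysis}

Let $\cH$ be a real Hilbert space. For a nonempty closed convex set $D$, let $N_D$ be
its normal cone mapping and $\Pi_D$ the metric projection. Weak convergence is written
$\rightharpoonup$. A mapping $J:\cH\to\cH$ is firmly nonexpansive if
$\ip{Ju-Jv}{(u-Ju)-(v-Jv)}_{\cH}\ge0$ for all $u,v$. Then $(1-\beta)I+\beta J$ is
nonexpansive for $0\le\beta\le2$. The following facts are classical; see \cite{BC}.

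\begin{lemma}\label{standard}
\begin{enumerate}[(i)]
\item If $F:\cH\to\cH$ is monotone and continuous, then $F+N_D$ is maximal monotone.
\item If $G$ is maximal monotone, then $(I+G)^{-1}$ is single-valued, everywhere
defined and nonexpansive.
\item Let $J$ be nonexpansive with $\Fix J\ne\emptyset$. If $u^k-Ju^k\to0$ and
$\|u^k-q\|$ converges for each $q\in\Fix J$, then $u^k$ converges weakly to a point of
$\Fix J$.
\end{enumerate}
\end{lemma}

The next lemma is \cite[Theorem 3.4]{CHZ} without inertia and errors; see also
\cite{WC}.

\begin{lemma}\label{halpern}
Let $J:\cH\to\cH$ be firmly nonexpansive with $\Fix J\neq\emptyset$. Let
$\alpha_k\in(0,1)$ and $\beta_k\in(0,2)$ satisfy $\alpha_k\to0$,
$\sum_k\alpha_k=\infty$ and $0<\liminf\beta_k\le\limsup\beta_k<2$. Then the sequence
$v^{k+1}=\alpha_kv^0+(1-\alpha_k)[(1-\beta_k)v^k+\beta_kJv^k]$ converges strongly to
$\Pi_{\Fix J}(v^0)$.
\end{lemma}

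To bound the multipliers we need a support function adapted to finitely many cones.

\begin{lemma}\label{gauge}
Let $\mathcal K$ be a finite family of polyhedral convex cones in $\R^m$. There are
$\delta>0$ and a compact set $V$ with $\{|v|\le1\}\subset V\subset\{|v|\le2\}$ that
have the following property. If $K\in\mathcal K$ and $\dist(w,K)\le\delta|w|$, then
$\Phi(w):=\max_{v\in V}\ip vw$ is attained at a point of $V\cap K$.
\end{lemma}

\begin{proof}
Enlarge $\mathcal K$ so that it contains $\R^m$ and is closed under intersection. List
its members as $K_0=\R^m,K_1,\dots,K_{\bar s}$ so that $K_t\subsetneq K_s$ implies
$t>s$. By Hoffman's error bound \cite{Hoffman}, there is $H\ge1$ such that
\[
\dist(w,K\cap K')\le H\max\{\dist(w,K),\dist(w,K')\}
\qquad(w\in\R^m,\ K,K'\in\mathcal K).
\]
Put $\delta_s=(2H)^{s-\bar s-1}\le\frac12$, $\delta=\delta_0$ and
$V=\bigcup_s\{v\in K_s:|v|\le(1-\delta_s^2)^{-1/2}\}$.

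We may assume $|w|=1$. With $\rho_s=\dist(w,K_s)$ we have
$\Phi(w)^2=\max_s(1-\rho_s^2)/(1-\delta_s^2)$. Let $s$ attain this maximum, so that
$\Phi(w)$ is attained in $V\cap K_s$. Since $\Phi(w)\ge1$, we have $\rho_s\le\delta_s$.
Suppose that $K_s\not\subset K$. Then $K_s\cap K=K_t$ with $t>s$, and both $\rho_t$ and
$\delta_s$ are at most $H\delta_s\le\delta_t/2$. Hence
\[
\frac{1-\rho_t^2}{1-\delta_t^2}\ge\frac{1-\delta_t^2/4}{1-\delta_t^2}
>\frac1{1-\delta_t^2/4}\ge\frac1{1-\delta_s^2}\ge\Phi(w)^2,
\]
a contradiction. Thus $K_s\subset K$.
\end{proof}

\subsection{Multi-stage SVIs in General Probability Spaces}

Let $(\Omega,\sF,\mathbb P)$ be a complete probability space with sub-$\sigma$-algebras
$\sF_0\subset\dots\subset\sF_{N-1}$ containing the null sets. We also put
$\sF_{-1}=\{\emptyset,\Omega\}$ and $\sF_N=\sF$, and write
$\E_i=\E[\,\cdot\,|\sF_i]$. Let $\cL^p=L^p(\Omega;\R^n)$. The symbols $|\cdot|$ and
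$\ip\cdot\cdot$ are Euclidean, and $\|\cdot\|$ is the norm of $\cL^2$. So for random
vectors $\ip xy$ is a random variable, and the inner product of $\cL^2$ is $\E\ip xy$.

Vectors are split into stages, $x=(x_0,\dots,x_{N-1})$ with $x_j\in\R^{n_j}$. The
nonanticipativity subspace and its orthogonal complement are
\[
\cN=\{x\in\cL^2: x_j\text{ is $\sF_j$-measurable for all }j\},\qquad
\cM=\{y\in\cL^2:\E_jy_j=0\text{ for all }j\}.
\]
The orthogonal projections are given by $(\PN x)_j=\E_jx_j$ and $\PM=I-\PN$.

Let $C$ be a measurable set-valued mapping from $\Omega$ to $\R^n$ with closed convex
values. Assume that $\cC=\{x\in\cL^2:x(\omega)\in C(\omega)\text{ a.s.}\}$ is nonempty.
In \cite{CHZ}, $C$ is a product of $\sF_j$-measurable sets $C_j$; we do not require
this. Since $\Pi_{\cC}$ acts pointwise, for $x\in\cC$ and $\nu\in\cL^2$ we have
\begin{equation}\label{normal}
\nu\in N_{\cC}(x)\iff \nu(\omega)\in N_{C(\omega)}(x(\omega))\ \text{ a.s.}
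\end{equation}

Given $F:\cL^2\to\cL^2$, the multi-stage SVI asks for $x^*\in\cC\cap\cN$ with
$-F(x^*)\in N_{\cC\cap\cN}(x^*)$. Its extensive form asks for a pair with
\begin{equation}\label{ext}
x^*\in\cC\cap\cN,\qquad y^*\in\cM,\qquad -F(x^*)-y^*\in N_{\cC}(x^*).
\end{equation}
If $(x^*,y^*)$ solves \eqref{ext}, then $x^*$ solves the SVI.

\section{Algorithm and Convergence Analysis}

Throughout this section we assume:
\begin{enumerate}
\item[(A1)] Problem \eqref{ext} has a solution.
\item[(A2)] $F:\cL^2\to\cL^2$ is monotone and continuous.
\end{enumerate}
The method is Algorithm 1 of \cite{CHZ}, except that $\alpha_k=0$ is allowed.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (Relaxed inertial inexact PHA with optional anchoring)
\smallskip\hrule\smallskip

\noindent\textbf{Step 0.} Take $r>0$, $\alpha_k,\theta_k\in[0,1)$, $\beta_k\in(0,2)$,
$x^{-1},x^0\in\cN$ and $y^{-1},y^0\in\cM$. For $k=0,1,\dots$ perform Steps 1--3.

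\noindent\textbf{Step 1.} Put $\hat x^k=x^k+\theta_k(x^k-x^{k-1})$ and
$\hat y^k=y^k+\theta_k(y^k-y^{k-1})$.

\noindent\textbf{Step 2.} Find an approximate solution $\tilde x^k$ of
$x=\Pi_{\cC}(\hat x^k-r^{-1}[F(x)+\hat y^k])$. Put
\[
z^k=\Pi_{\cC}\big(\hat x^k-r^{-1}[F(\tilde x^k)+\hat y^k]\big),\qquad
e^k=F(\tilde x^k)-F(z^k).
\]
\noindent\textbf{Step 3.} Put
\begin{align*}
x^{k+1}&=\alpha_kx^0+(1-\alpha_k)\big[(1-\beta_k)\hat x^k+\beta_k\PN z^k\big],\\
y^{k+1}&=\alpha_ky^0+(1-\alpha_k)\big[\hat y^k+\beta_k\PM(rz^k+e^k)\big].
\end{align*}
\hrule\medskip

Write $u^k=x^k-r^{-1}y^k$ and $\hat u^k=\hat x^k-r^{-1}\hat y^k$. On the parameters and
the accuracy we assume:
\begin{enumerate}
\item[(A3)] $\alpha_k\to0$, \ $0<\liminf\beta_k\le\limsup\beta_k<2$, \
$\sum_k\theta_k\|u^k-u^{k-1}\|<\infty$ \ and \ $\sum_k\|e^k\|<\infty$.
\end{enumerate}

\begin{remark}
In \cite[Theorem 3.7]{CHZ}, $F$ is Lipschitz, $\sum_k\|\tilde x^k-z^k\|<\infty$,
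$\sum_k(\theta_k/\alpha_k)\|u^k-u^{k-1}\|<\infty$ and $\sum_k\alpha_k=\infty$. So the
hypotheses of that theorem imply (A1)--(A3). Condition (A3) also admits the original
PHA, which is the case $\alpha_k=\theta_k=0$, $\beta_k=1$, $\tilde x^k=z^k$.
\end{remark}

The following structural conditions are assumed only where stated.
\begin{enumerate}
\item[(S1)] \emph{Scenario structure.} $F(x)(\omega)=f(\omega,x(\omega))$, where
$f(\omega,z)$ is measurable in $\omega$, and continuous and monotone in $z$. Moreover
$|f(\omega,z)|\le\kappa(\omega)+L|z|$ for a constant $L$ and some $\kappa$ with
$\E\kappa^2<\infty$.
\item[(S2)] \emph{Coercivity on the constraints.} There are $c>0$ and an integrable
$\varrho$ such that $\ip{f(\omega,z)}{z}\ge c|z|^2-\varrho(\omega)$ for all
$z\in C(\omega)$.
\item[(S3)] \emph{Stagewise polyhedral constraints.} $C=C_0\times\dots\times C_{N-1}$
with $C_j(\omega)=\{z\in\R^{n_j}:A_jz\le b_j(\omega)\}$, where $A_j$ is a fixed matrix
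and $b_j$ is $\sF_j$-measurable.
\item[(S4)] \emph{Paramonotonicity.} If $\ip{f(\omega,z)-f(\omega,z')}{z-z'}=0$, then
$f(\omega,z)=f(\omega,z')$.
\end{enumerate}

\begin{remark}
Let $F$ be monotone and Lipschitz, as in \cite{CHZ}, and induced by a Carath\'eodory
function $f$. Then (S1) holds off a null set, as one sees by testing with $z1_A$ and
$z'1_A$ for rational $z,z'$ and $A\in\sF$. Under (S1), condition (S2) holds whenever
$C(\omega)\subset\{|z|\le\rho(\omega)\}$ with $\E\rho^2<\infty$: take $c=1$ and
$\varrho=\rho^2+(\kappa+L\rho)\rho$. Condition (S4) holds for gradients of convex
functions and for strictly monotone mappings. Both test problems of \cite{CHZ} satisfy
(S1)--(S4).
\end{remark}

Put $G=r^{-1}(F+N_{\cC})$, which is maximal monotone by Lemma~\ref{standard}. The next
theorem is the core of the paper. In its application, $\xi^k$ and $\eta^k$ are the
primal and the rescaled dual error of the algorithm.

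\begin{theorem}\label{key}
Assume (S1). Let $(x^*,y^*)$ solve \eqref{ext} and put $g^*=-r^{-1}y^*$. Let
$\xi^k\in\cN$, $\eta^k\in\cM$, $\zeta^k,\gamma^k,h^k\in\cL^2$ and a bounded sequence of
numbers $\lambda_k>0$ satisfy:
\begin{enumerate}
\item[(B1)] $g^*+\gamma^k\in G(x^*+\zeta^k)$;
\item[(B2)] $\xi^{k+1}=\xi^k+\PN(h^k-\lambda_k\gamma^k)$ and
$\eta^{k+1}=\eta^k+\PM(h^k-\lambda_k\zeta^k)$;
\item[(B3)] $\sum_k\big(\|h^k\|+\|\zeta^k-\xi^k\|^2+\|\gamma^k-\eta^k\|^2
+\E\ip{\zeta^k}{\gamma^k}\big)<\infty$;
\item[(B4)] $\xi^k\rightharpoonup0$ and $\eta^k\rightharpoonup0$ in $\cL^2$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(a)]
\item $\xi^k\to0$ and $\eta^k\to0$ in $\cL^p$ for every $1\le p<2$.
\item Under (S2), $\|\xi^k\|\to0$.
\item Under (S2) and (S3), $\|\eta^k\|\to0$.
\item Under (S2) and (S4), $\xi^k\to0$ almost surely.
\end{enumerate}
\end{theorem}

We postpone the proof to Section 5. To apply the theorem we use the proximal form of
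Algorithm 1, which is known \cite{Spingarn,RS19}, \cite[Theorem 3.6]{CHZ}. We include
its short derivation because the formulas are needed. Define
\[
R=(I+G)^{-1},\qquad Ju=\PN Ru+\PM(u-Ru),\qquad T_k=(1-\beta_k)I+\beta_kJ .
\]

\begin{lemma}\label{equiv}
The mapping $J$ is firmly nonexpansive, and
$\Fix J=\{x-r^{-1}y:(x,y)\text{ solves }\eqref{ext}\}$. For $q\in\Fix J$ and
$u\in\cL^2$,
\begin{equation}\label{fejer}
\|T_ku-q\|^2=\|u-q\|^2-\beta_k(2-\beta_k)\|u-Ju\|^2
-2\beta_k\E\ip{Ru-\PN q}{u-Ru-\PM q},
\end{equation}
and the last expectation is nonnegative. The iterates of Algorithm 1 satisfy
\begin{equation}\label{ppa}
u^{k+1}=\alpha_ku^0+(1-\alpha_k)\big[(1-\beta_k)\hat u^k
+\beta_kJ(\hat u^k-r^{-1}e^k)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $z=Ru$ and $g=u-z\in G(z)$. Then
\begin{equation}\label{residual}
Ju=\PN z+\PM g,\qquad u-Ju=\PM z+\PN g .
\end{equation}
With the same notation for $u'$, orthogonality gives
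\begin{equation}\label{firm}
\E\ip{Ju-Ju'}{(u-Ju)-(u'-Ju')}=\E\ip{z-z'}{g-g'}\ge0 .
\end{equation}
By \eqref{residual}, $Ju=u$ if and only if $z\in\cN$ and $g\in\cM$, that is, $(z,-rg)$
solves \eqref{ext}. In that case $z=\PN u$ and $g=\PM u$. To obtain \eqref{fejer},
expand $\|u-q-\beta_k(u-Ju)\|^2$ and use \eqref{firm} with $u'=q$.

Step 2 gives $\hat u^k-r^{-1}[F(z^k)+e^k]-z^k\in N_{\cC}(z^k)$, so
$z^k=R(\hat u^k-r^{-1}e^k)$. Hence
\[
J(\hat u^k-r^{-1}e^k)=\PN z^k-r^{-1}\big[\hat y^k+\PM(rz^k+e^k)\big],
\]
and \eqref{ppa} follows from Step 3.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3). The sequence $(x^k,y^k)$ generated by Algorithm 1 converges weakly
in $\cL^2\times\cL^2$ to a solution $(x^*,y^*)$ of \eqref{ext}. Moreover:
\begin{enumerate}[(i)]
\item If $\sum_k\alpha_k=\infty$, then $x^k\to x^*$ and $y^k\to y^*$ strongly in
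$\cL^2$.
\item Under (S1), $x^k\to x^*$ and $y^k\to y^*$ strongly in $\cL^p$ for every
$1\le p<2$.
\item Under (S1) and (S2), $x^k\to x^*$ strongly in $\cL^2$.
\item Under (S1)--(S3), $x^k\to x^*$ and $y^k\to y^*$ strongly in $\cL^2$.
\item Under (S1), (S2) and (S4), if $\sum_k\alpha_k<\infty$, then $x^k\to x^*$ almost
surely.
\end{enumerate}
\end{theorem}

Part (i) is \cite[Theorem 3.7]{CHZ} with a routine weakening of its hypotheses. The new
content is (ii)--(v) for $\sum_k\alpha_k<\infty$.

\begin{proof}
The proof has three steps.

\emph{Step 1. Boundedness.} Since $J$ and $T_k$ are nonexpansive, \eqref{ppa} gives
\[
u^{k+1}=\alpha_ku^0+(1-\alpha_k)T_ku^k+\tilde h^k,\qquad
\|\tilde h^k\|\le\theta_k\|u^k-u^{k-1}\|+2r^{-1}\|e^k\| .
\]
By (A3), $\sum_k\|\tilde h^k\|<\infty$. For $q\in\Fix J$ we have
$\|u^{k+1}-q\|\le\max\{\|u^0-q\|,\|u^k-q\|\}+\|\tilde h^k\|$. So $\{u^k\}$ is bounded.

\emph{Step 2. The case $\sum_k\alpha_k=\infty$.} Let $v^k$ be the sequence of
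Lemma~\ref{halpern} with $v^0=u^0$ and weights $\max\{\alpha_k,2^{-k-1}\}$. It
converges strongly to a point of $\Fix J$, and
\[
\|u^{k+1}-v^{k+1}\|\le(1-\alpha_k)\|u^k-v^k\|+\|\tilde h^k\|+2^{-k-1}\|u^0-T_kv^k\| .
\]
The last two terms are summable, and $\prod_{k\ge m}(1-\alpha_k)=0$ for every $m$.
Hence $\|u^k-v^k\|\to0$. Since $x^k=\PN u^k$ and $y^k=-r\PM u^k$, this proves (i), and
also (ii)--(iv) in the present case.

\emph{Step 3. The case $\sum_k\alpha_k<\infty$.} By Step 1, $u^{k+1}=T_ku^k+h^k$ with
$\sum_k\|h^k\|<\infty$. Let $q\in\Fix J$. Then $\|u^{k+1}-q\|\le\|u^k-q\|+\|h^k\|$, so
$\|u^k-q\|$ converges. Also $\|u^{k+1}-q\|^2\le\|T_ku^k-q\|^2+M\|h^k\|$ for a constant
$M$. Summing \eqref{fejer}, we get
\begin{equation}\label{sums}
\sum_k\|u^k-Ju^k\|^2<\infty,\qquad
\sum_k\E\ip{Ru^k-\PN q}{u^k-Ru^k-\PM q}<\infty .
\end{equation}
By Lemma~\ref{standard}(iii), $u^k\rightharpoonup u^*=x^*+g^*$, where $g^*=-r^{-1}y^*$
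and $(x^*,y^*)$ solves \eqref{ext}. Put $\lambda_k=\beta_k$ and
\begin{equation}\label{errors}
\xi^k=\PN(u^k-u^*),\quad \eta^k=\PM(u^k-u^*),\quad
\zeta^k=Ru^k-x^*,\quad \gamma^k=u^k-Ru^k-g^* .
\end{equation}
Conditions (B1) and (B4) are clear. By \eqref{residual},
$u^k-Ju^k=\PM\zeta^k+\PN\gamma^k$, which gives (B2). Furthermore,
\[
\zeta^k-\xi^k=\eta^k-\gamma^k=\PM\zeta^k-\PN\gamma^k ,
\]
and this vector has norm $\|u^k-Ju^k\|$. So (B3) follows from \eqref{sums} with
$q=u^*$. Since $\xi^k=x^k-x^*$ and $\eta^k=-r^{-1}(y^k-y^*)$, Theorem~\ref{key} gives
(ii)--(v).
\end{proof}

The summability condition on the inertial terms can be replaced by a condition on
constant parameters.

\begin{corollary}
Assume (A1), (A2) and $\sum_k\|e^k\|<\infty$. Let $\alpha_k\equiv0$,
$\theta_k\equiv\theta\in[0,1)$ and $\beta_k\equiv\beta$, where
$0<\beta<2(1-\theta)^2/(1-\theta+2\theta^2)$. Then (ii)--(v) of Theorem~\ref{main} hold
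for some solution $(x^*,y^*)$ of \eqref{ext}.
\end{corollary}

\begin{proof}
By \eqref{ppa}, $u^{k+1}=(1-\frac\beta2)\hat u^k+\frac\beta2(2J-I)\hat u^k+h^k$, where
$2J-I$ is nonexpansive and $\sum_k\|h^k\|<\infty$. For such an iteration in this
parameter range, \cite[Proposition 2.1, Theorem 2.1 and Section 3.1]{CP} give
$u^k\rightharpoonup u^*\in\Fix J$ and
\[
\sum_k\|u^k-u^{k-1}\|^2<\infty,\qquad\sum_k\|\hat u^k-J\hat u^k\|^2<\infty .
\]
Put $\bar u^k=(u^k-\theta u^{k-1})/(1-\theta)$. The norms of $\bar u^k-u^k$ and
$\hat u^k-u^k$ are square summable, and
$(1-\theta)(\bar u^{k+1}-\bar u^k)=h^k-\beta(\hat u^k-J\hat u^k)$. In \eqref{errors},
define $\xi^k,\eta^k$ from $\bar u^k$ and $\zeta^k,\gamma^k$ from $\hat u^k$. With
$\phi_k=\|u^k-u^*\|^2$, identity \eqref{fejer} gives
\[
2\beta\,\E\ip{\zeta^k}{\gamma^k}\le\phi_k-\phi_{k+1}+\theta(\phi_k-\phi_{k-1})
+\theta(1+\theta)\|u^k-u^{k-1}\|^2+M\|h^k\| .
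\]
The right side has bounded partial sums. So (B1)--(B4) hold with
$\lambda_k=\beta/(1-\theta)$ and with $h^k/(1-\theta)$ in place of $h^k$. The
conclusions of Theorem~\ref{key} pass from $\bar u^k$ to $u^k$, because both
projections of $\bar u^k-u^k$ tend to zero in $\cL^2$ and almost surely.
\end{proof}

\begin{remark}
Suppose that $C$ is a product of $\sF_j$-measurable sets, as in \cite{CHZ}. Then
$\PN\cC\subset\cC$, so $\E\ip{\PN F(x^*)}{z-x^*}=\E\ip{F(x^*)}{\PN z-x^*}\ge0$ for all
$z\in\cC$. Thus $(x^*,-\PM F(x^*))$ solves \eqref{ext}. By Theorem~\ref{main}(iii),
under (S1) and (S2) the pair $(x^k,-\PM F(x^k))$ converges in $\cL^2$ to a solution of
\eqref{ext}, even if the constraints are not polyhedral.
\end{remark}

\section{Examples}

We show that (S1), (S2) and (S3) cannot be deleted from parts (ii), (iii) and (iv) of
Theorem~\ref{main}, respectively. Fix $r>0$, any summable sequence $\alpha_k\in[0,1)$
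and any $\beta_k$ as in (A3). Take $\theta_k=0$ and solve the subproblems exactly. This
includes the original PHA. As in the classical counterexamples
\cite{GL,Baillon,Hundal}, the idea is to turn the iterate through infinitely many small
angles while losing little of its norm.

Let $\Omega=(0,1)$ with Lebesgue measure, let $H=L^2(0,1)$, and put
\[
K_j=\{w\in H: w\ge0,\ \E[(\omega-1/j)w]\le0\},\qquad j\ge1 .
\]
These nonzero closed convex cones decrease to $\{0\}$. We claim that
\begin{equation}\label{angle}
\dist(w,K_{j+1})\le8\|w\|/j\qquad(w\in K_j).
\end{equation}
Let $t=1/j$ and $t'=1/(j+1)$. Since
$\E[w1_{\{\omega>2t\}}]\le\E[\omega w]/(2t)\le\frac12\E w$, the Cauchy--Schwarz
inequality gives $\E w\le2\sqrt{2t}\,\|w\|$. For $c=2(t-t')(t')^{-2}\E w$ we have
$w+c1_{(0,t')}\in K_{j+1}$, and $c\sqrt{t'}\le8\|w\|/j$. This proves \eqref{angle}.

Below, $\mu=(\mu_j)_{j\ge1}$ ranges over the nonzero summable sequences with
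$\mu_j\ge0$.

\begin{lemma}\label{glue}
Fix $\cC$ and $\cN$. Let $F_\mu$ be monotone Lipschitz mappings, with associated
mappings $R_\mu$ and $J_\mu$. Let $U:H\to\cL^2$ be linear, bounded and bounded below.
Suppose that
\begin{enumerate}[(a)]
\item $\|F_\mu(x)-F_{\mu'}(x)\|\le2\|\mu-\mu'\|_{\ell^1}\|x\|$ for all $x$;
\item a point $u$ with $\|u\|\le2$ lies in $\Fix J_\mu$ if and only if $u\in UK_j$ for
every $j$ with $\mu_j>0$.
\end{enumerate}
Then there are $\mu$ and $u^0\in UH$ for which $\{u^k\}$ does not converge strongly in
$\cL^2$.
\end{lemma}

\begin{proof}
The sets $S_j=UK_j$ are closed convex cones decreasing to $\{0\}$. By \eqref{angle},
$\dist(u,S_{j+1})\le\sigma_j\|u\|$ for $u\in S_j$, where $\sigma_j=M/j$ for some $M>0$.
Fix $j_0$ with $3\sum_{j\ge j_0}\sigma_j^2\le\frac14$, and a unit vector
$u^0\in S_{j_0}$. Let $u^k(\mu)$ be the iterates for $F_\mu$ started at $u^0$.

Since $0\in\Fix J_\mu$, we have $R_\mu0=0$ and $\|u^k(\mu)\|\le1$. If $z=R_{\mu'}u$,
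then $z=R_\mu(u+r^{-1}[F_\mu(z)-F_{\mu'}(z)])$. So (a) gives
$\|J_\mu u-J_{\mu'}u\|=\|R_\mu u-R_{\mu'}u\|\le2r^{-1}\|\mu-\mu'\|_{\ell^1}\|u\|$.
By induction,
\begin{equation}\label{stable}
\|u^k(\mu)-u^k(\mu')\|\le4kr^{-1}\|\mu-\mu'\|_{\ell^1}.
\end{equation}

Suppose that $u^k(\mu)$ converges strongly for every $\mu$. By Theorem~\ref{main}, the
limit $\bar u(\mu)$ lies in $\Fix J_\mu$. Let $\mu$ have support $\{j_0,\dots,j\}$, and
let $\mu^\epsilon$ be obtained from it by setting $\mu_{j+1}=\epsilon>0$. Put
$\bar u=\bar u(\mu)\in S_j$ and $q=\Pi_{S_{j+1}}\bar u$. By (b),
$2q\in\Fix J_{\mu^\epsilon}$. Hence, for every $k$,
\[
\|\bar u(\mu^\epsilon)-2q\|\le\|u^k(\mu^\epsilon)-2q\|+2\sum_{m\ge k}\alpha_m .
\]
Let $\epsilon\to0$, using \eqref{stable}, and then let $k\to\infty$. As $\bar u-q$ is
orthogonal to $q$, we obtain
$\limsup_{\epsilon\to0}\|\bar u(\mu^\epsilon)-2q\|\le\|\bar u-2q\|=\|\bar u\|$. Also
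$\|q\|\ge(1-\sigma_j^2)\|\bar u\|$. Therefore, for all small $\epsilon$,
\begin{equation}\label{loss}
\|\bar u(\mu^\epsilon)\|\ge(1-3\sigma_j^2)\|\bar u(\mu)\| .
\end{equation}

Start with a sequence $\mu^{(j_0)}$ supported on $\{j_0\}$, for which
$\bar u(\mu^{(j_0)})=u^0$. Suppose that $\mu^{(j)}$ has been found with
$\|\bar u(\mu^{(j)})\|\ge\prod_{j_0\le i<j}(1-3\sigma_i^2)\ge\frac34$. Choose
$k_j\ge1$, larger than the earlier choices, with $\|u^{k_j}(\mu^{(j)})\|\ge\frac12$.
Let $\mu^{(j+1)}=(\mu^{(j)})^\epsilon$, where $\epsilon\le2^{-j}r/(16k_j)$ satisfies
\eqref{loss}. The limit $\mu$ of these sequences satisfies
$\|\mu-\mu^{(j)}\|_{\ell^1}\le r/(16k_j)$. By \eqref{stable},
$\|u^{k_j}(\mu)\|\ge\frac14$ for all $j$. But $\bar u(\mu)\in\bigcap_jS_j=\{0\}$ by
(b), a contradiction.
\end{proof}

\begin{example}[Without (S1), convergence in probability can fail]
Let $N=n=1$, $\sF_0=\sF$ and $\cC=\cL^2$, so that $J_\mu=R_\mu$. Let $U$ be the linear
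isometry that maps an orthonormal basis of $H$ to independent standard Gaussian
variables. Put $F_\mu=\sum_j\mu_j(I-\Pi_{UK_j})$. This mapping is monotone and
Lipschitz and satisfies (a). It satisfies (b) because
$\E\ip{F_\mu(x)}{x}=\sum_j\mu_j\dist(x,UK_j)^2$. If $u\in UH$ and $z=R_\mu u$, then
\[
(r+\|\mu\|_{\ell^1})z=ru+\sum_j\mu_j\Pi_{UK_j}z\in UH .
\]
So the iterates $x^k=u^k$ given by Lemma~\ref{glue} stay in the Gaussian space $UH$.
There, convergence in probability implies convergence in $\cL^2$. Hence $x^k$ does not
converge in probability.
\end{example}

For the other two examples, put $\psi(\omega)=(\omega,1)$, $l_j=(1,-1/j)$ and
\[
Q_\mu(v)=\sum_j\mu_j\max\{\ip{l_j}{v},0\}\,l_j,\qquad v\in\R^2 .
\]
The mapping $Q_\mu$ is monotone and Lipschitz, and
$|Q_\mu(v)-Q_{\mu'}(v)|\le2\|\mu-\mu'\|_{\ell^1}|v|$. If $0\le w\in H$ and
$v=\E[w\psi]$, then
\begin{equation}\label{Q}
\ip{Q_\mu(v)}{v}=0\iff Q_\mu(v)=0\iff w\in K_j\text{ whenever }\mu_j>0 .
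\end{equation}

\begin{example}[The range $p<2$ is optimal]\label{ex2}
Let $N=2$, with $\sF_0$ generated by the null sets and $\sF_1=\sF$. Write
$x_0=(s,v)\in\R^2\times\R^2$ and $x_1=w\in\R$. Let $C=\R^4\times[0,\infty)$ and
\[
f_\mu(\omega,s,v,w)=\big(v-w\psi(\omega),\ Q_\mu(v)-s,\ \ip{\psi(\omega)}{s}\big).
\]
Apart from $Q_\mu$, this mapping is linear and skew-symmetric. So $F_\mu$ is monotone
and Lipschitz, and (a), (S1) and (S3) hold.

Let $(x,y)$ solve \eqref{ext}. The first stage is unconstrained, so
$y=(w\psi-v,\,s-Q_\mu(v),\,0)$. Then $y\in\cM$ gives $v=\E[w\psi]$ and $s=Q_\mu(v)$.
Since $\cC$ is a cone, $0=\E\ip{F_\mu(x)+y}{x}=\ip{Q_\mu(v)}{v}$. So $w$ satisfies the
conditions in \eqref{Q}, and $s=0$. Conversely, each such $w$ yields a solution. Thus
(b) holds with
\[
Uw=\big(r^{-1}(\E[w\psi]-w\psi),\ \E[w\psi],\ w\big).
\]

Take $\mu$ and $u^0$ from Lemma~\ref{glue}, and use the notation \eqref{errors}.
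Suppose that $\|\xi^k\|\to0$. Then $\|\zeta^k\|\to0$. The first-stage block of
$\gamma^k$ equals that of $r^{-1}[F_\mu(x^*+\zeta^k)-F_\mu(x^*)]$, so it tends to zero
in $\cL^2$. Since $\PM$ annihilates the second stage, $\|\PM\gamma^k\|\to0$. By (B3),
$\|\eta^k\|\to0$, which contradicts the choice of $\mu$. Therefore the decisions $x^k$
converge in every $\cL^p$ with $p<2$, but not in $\cL^2$.
\end{example}

\begin{example}[Without (S3), the multipliers can fail to converge in $\cL^2$]
Let $N=1$, with $\sF_0$ generated by the null sets, and let
\[
C(\omega)=\{(s,v)\in[-3,3]^4:\ip{\psi(\omega)}{s}\ge0\},\qquad
f_\mu(s,v)=(v,\ Q_\mu(v)-s).
\]
Then (a), (S1) and (S2) hold. Let $(x,y)$ solve \eqref{ext} with $\|x-r^{-1}y\|\le2$.
The box constraints are inactive. So $f_\mu(x)+y=(w\psi,0)$ for some $0\le w\in H$ with
$w\ip{\psi}{s}=0$. Taking expectations gives $v=\E[w\psi]$ and $s=Q_\mu(v)$. Hence
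$\ip{Q_\mu(v)}{v}=\E[w\ip\psi s]=0$. As before, (b) follows from \eqref{Q}, now with
$Uw=(r^{-1}(\E[w\psi]-w\psi),\E[w\psi])$. Here $\|Uw\|\ge\min\{1,r^{-1}\}\|w\|$. For
the data given by Lemma~\ref{glue}, $x^k$ converges in $\cL^2$ by
Theorem~\ref{main}(iii). Hence $y^k$ does not.
\end{example}

\begin{remark}
Example~\ref{ex2} satisfies all the assumptions of \cite{CHZ} on the problem. Together
with Theorem~\ref{main}, it settles the role of the anchoring weights for scenario-wise
problems. Convergence in $\cL^2$ for all such problems holds exactly when
$\sum_k\alpha_k=\infty$, while convergence in $\cL^p$ with $p<2$ always holds. We do not
decide whether (S2) or (S4) can be omitted from Theorem~\ref{main}(v).
\end{remark}

\section{The Proof of Theorem~\ref{key}}

Put $d_k=\ip{\zeta^k}{\gamma^k}$. By (S1) and \eqref{normal}, the monotonicity
inequality for $G$ holds pointwise almost surely. Apply it to the pairs in (B1) and to
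$g^*\in G(x^*)$. This gives, for all $k$ and $l$,
\begin{equation}\label{mono}
d_k\ge0,\qquad \ip{\zeta^k}{\gamma^l}+\ip{\zeta^l}{\gamma^k}\le d_k+d_l
\qquad\text{a.s.}
\end{equation}
By (B3), $\sum_k\E d_k<\infty$.

For $-1\le i\le N$, consider the statement
\begin{equation}\tag{$W_i$}
\E_i\ip{\xi^k}{v}\to0\ \text{ and }\ \E_i\ip{\eta^k}{v}\to0\ \text{ in }L^1,
\quad\text{for every }v\in\cL^2 .
\end{equation}
Statement $(W_{-1})$ is (B4). Statement $(W_N)$, applied to constant vectors $v$, says
that $\xi^k,\eta^k\to0$ in $\cL^1$. These sequences are bounded in $\cL^2$, so part (a)
then follows from H\"older's inequality.

Fix $0\le i\le N$ and assume $(W_{i-1})$. Steps 1--4 prove $(W_i)$, and hence (a).
Steps 5--7 prove (b)--(d).

\medskip
\emph{Step 1. Weighted weak limits.} Suppose that $(W_i)$ fails. Then there are
$v\in\cL^2$ and $\epsilon>0$ such that $\E|\E_i\ip{\xi^l}{v}|\ge\epsilon$ for
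infinitely many $l$, or the same holds with $\eta^l$. Let $\varphi_l$ be the sign of the
conditional expectation in question. It is $\sF_i$-measurable, and $|\varphi_l|\le1$.
Along a subsequence of these indices $l$, which we keep fixed through Step 4,
\[
\varphi_l\xi^l\rightharpoonup\bar\xi,\qquad\varphi_l\eta^l\rightharpoonup\bar\eta .
\]
We have $\E\ip{\bar\xi}{v}\ge\epsilon$ or $\E\ip{\bar\eta}{v}\ge\epsilon$. We shall
reach a contradiction by proving that $\bar\xi=\bar\eta=0$.

For $j<i$, the block $\xi_j^l$ is $\sF_{i-1}$-measurable, so $\E|\xi^l_j|\to0$ by
$(W_{i-1})$. For $j\ge i$, the weight $\varphi_l$ is $\sF_j$-measurable. Therefore
\begin{gather}
\bar\xi_j=0\ \text{ for }j<i,\qquad
\bar\xi_j\text{ is $\sF_j$-measurable for }j\ge i,\label{xi}\\
\E_j\bar\eta_j=0\ \text{ for }j\ge i.\label{eta}
\end{gather}

\medskip
\emph{Step 2. A two-sided estimate.} Put
$D_k=\ip{\zeta^k}{\bar\eta}+\ip{\bar\xi}{\gamma^k}$. We show that
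\begin{equation}\label{two}
|D_k|\le2d_k\qquad\text{a.s.}
\end{equation}
Fix $k$ and $A\in\sF$. Multiply \eqref{mono} by $1_A(1\pm\varphi_l)$, which takes values
in $[0,2]$, and integrate:
\[
\E\Big[1_A(1\pm\varphi_l)\big(\ip{\zeta^k}{\gamma^l}+\ip{\zeta^l}{\gamma^k}\big)\Big]
\le2\E[1_Ad_k]+2\E d_l .
\]
By (B3) and (B4), $\zeta^l\rightharpoonup0$, $\gamma^l\rightharpoonup0$,
$\varphi_l\zeta^l\rightharpoonup\bar\xi$, $\varphi_l\gamma^l\rightharpoonup\bar\eta$
and $\E d_l\to0$. In the limit, $\pm\E[1_AD_k]\le2\E[1_Ad_k]$. Since $A$ is arbitrary,
\eqref{two} follows. In particular, $\sum_k\E|D_k|<\infty$.

\medskip
\emph{Step 3. A decomposition.} For all $k\ge0$, define
\[
X_k=\E_i\big[\ip{\xi^k}{\bar\xi}+\ip{\eta^k}{\bar\eta}\big].
\]
By \eqref{xi} and the tower property,
\begin{equation}\label{tower}
\E_i\ip{\PN\gamma^k}{\bar\xi}=\sum_{j\ge i}\E_i\ip{\E_j\gamma^k_j}{\bar\xi_j}
=\E_i\ip{\gamma^k}{\bar\xi}.
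\end{equation}
By \eqref{eta}, the blocks $j\ge i$ contribute nothing to
$\E_i\ip{\PN\zeta^k}{\bar\eta}$. Hence
\[
\E_i\ip{\PN\zeta^k}{\bar\eta}=\ip{t^k}{w},\qquad\text{where}\quad
t^k=(\E_j\zeta^k_j)_{j<i},\quad w=(\E_i\bar\eta_j)_{j<i}.
\]
The vectors $t^k$ and $w$ are square integrable. The first is $\sF_{i-1}$-measurable.
The second is $\sF_i$-measurable and does not depend on $k$. (For $i=0$ this term is
absent.) Now (B2) gives
\[
X_{k+1}-X_k=\E_i\big[\ip{\PN h^k}{\bar\xi}+\ip{\PM h^k}{\bar\eta}-\lambda_kD_k\big]
+\lambda_k\ip{t^k}{w}.
\]
By (B3) and Step 2, the conditional expectations on the right have summable $L^1$
norms. Thus
\begin{equation}\label{decomp}
X_k=Y_k+\ip{s^k}{w},
\end{equation}
where $Y_k$ converges in $L^1$, and $s^k=\sum_{m<k}\lambda_mt^m$ is square integrable
and $\sF_{i-1}$-measurable.

\medskip
\emph{Step 4. Convergence of $X_k$ to zero.} We have no bound on the sequence $s^k$.
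Instead we use $(W_{i-1})$ to show that $\ip{s^k}{w}$ converges in probability. Put
\[
\tilde w=\frac{w}{1+|w|},\qquad \Gamma=\E_{i-1}\big[\tilde w\,w^{\top}\big].
\]
The random matrix $\Gamma$ is symmetric. By \eqref{decomp},
\[
\E_{i-1}[X_k\tilde w]=\E_{i-1}[Y_k\tilde w]+\Gamma s^k .
\]
Each coordinate $\chi$ of $\tilde w$ is bounded and $\sF_i$-measurable. So
$\E_{i-1}[X_k\chi]=\E_{i-1}[\ip{\xi^k}{\chi\bar\xi}+\ip{\eta^k}{\chi\bar\eta}]$, which
tends to zero in $L^1$ by $(W_{i-1})$. It follows that $\Gamma s^k$ converges in $L^1$.

Let $\Gamma^\dagger$ be the Moore--Penrose inverse of $\Gamma$, and let
$\Pi_0=I-\Gamma\Gamma^\dagger$ be the orthogonal projection onto $\ker\Gamma$. Both are
Borel functions of $\Gamma$, hence $\sF_{i-1}$-measurable. We have
\[
\E\frac{|\Pi_0w|^2}{1+|w|}=\E\operatorname{tr}(\Pi_0\Gamma\Pi_0)=0 .
\]
So $w=\Gamma\Gamma^\dagger w$ a.s., and $\ip{s^k}{w}=\ip{\Gamma s^k}{\Gamma^\dagger w}$
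converges in probability. By \eqref{decomp}, so does $X_k$.

Let $M$ bound $\|\xi^k\|$ and $\|\eta^k\|$. For $A\in\sF_i$,
\[
\E[1_A|X_k|]\le M\big(\|1_A\bar\xi\|+\|1_A\bar\eta\|\big).
\]
Thus the $\sF_i$-measurable variables $X_k$ are uniformly integrable, and they converge
in $L^1$ to an $\sF_i$-measurable limit $X$. By (B4), $\E[1_AX_k]\to0$ for each
$A\in\sF_i$, so $X=0$. Finally, along the subsequence of Step 1,
\[
\|\bar\xi\|^2+\|\bar\eta\|^2
=\lim_l\E\big[\ip{\varphi_l\xi^l}{\bar\xi}+\ip{\varphi_l\eta^l}{\bar\eta}\big]
=\lim_l\E[\varphi_lX_l]=0 .
\]
This contradiction proves $(W_i)$. Part (a) follows by induction.

\medskip
\emph{Step 5. Proof of (b).} Call a sequence $v^k\in\cL^2$ \emph{dominated} if
$\E\sup_k|v^k|^2<\infty$. A dominated sequence that tends to zero in probability does so
in $\cL^2$. If $\sum_k\|v^k\|^2<\infty$, then $v^k$ is dominated and tends to zero a.s.

Put $a^k=x^*+\zeta^k\in\cC$. By (B1), $r(g^*+\gamma^k)=F(a^k)+\nu^k$ with
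$\nu^k\in N_{\cC}(a^k)$. Likewise $rg^*=F(x^*)+\nu^*$ with $\nu^*\in N_{\cC}(x^*)$.
Hence
\begin{equation}\label{three}
rd_k=\ip{F(a^k)-F(x^*)}{\zeta^k}+\ip{\nu^k}{\zeta^k}+\ip{-\nu^*}{\zeta^k},
\end{equation}
and each of the three terms is nonnegative a.s. By (S1), (S2) and Young's inequality,
\[
rd_k\ge c|a^k|^2-\varrho-(\kappa+L|a^k|)|x^*|-|F(x^*)|(|a^k|+|x^*|)
\ge\tfrac c2|a^k|^2-\varrho',
\]
where $\varrho'$ is integrable and independent of $k$. Since $\sum_kd_k$ is integrable,
$a^k$ is dominated. So are $F(a^k)$, $\zeta^k$ and, by (B3), $\xi^k$. With (a), this
proves (b).

\medskip
\emph{Step 6. Proof of (c).} By (a), it suffices to show that $g^k:=g^*+\eta^k$ is
dominated. Since $\PM\zeta^k=\PM(\zeta^k-\xi^k)$, conditions (B2) and (B3) give
$\sum_k\|\eta^{k+1}-\eta^k\|^2<\infty$. Hence the sequence
\[
g^{k+1}-r^{-1}\nu^k=(\eta^{k+1}-\eta^k)+(\eta^k-\gamma^k)+r^{-1}F(a^k)
\]
is dominated. Let $\Delta=\sup_k|g^{k+1}-r^{-1}\nu^k|$.

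Fix a stage $j$. Take $\delta$, $V$ and $\Phi$ from Lemma~\ref{gauge}, applied to the
cones generated by subsets of the rows of $A_j$. This family contains every normal cone
of $C_j(\omega)$. By (B2),
\[
g_j^{k+1}=g_j^k-\lambda_k(a^k_j-\E_ja^k_j)+(\PM h^k)_j .
\]
Since $A_ja_j^k\le b_j$ and $b_j$ is $\sF_j$-measurable, $\E_ja^k_j\in C_j$ a.s.

Now fix $\omega$ outside a null set, and let $K=N_{C_j(\omega)}(a^k_j(\omega))$. As
$\nu^k_j\in K$, we have $\dist(g^{k+1}_j,K)\le\Delta$. There are two cases.

If $|g_j^{k+1}|\le\Delta/\delta$, then $\Phi(g_j^{k+1})\le2\Delta/\delta$.

Otherwise, Lemma~\ref{gauge} gives $v\in V\cap K$ with
$\Phi(g_j^{k+1})=\ip{v}{g_j^{k+1}}$. Since $v\in K$, we have
$\ip{v}{a^k_j-\E_ja^k_j}\ge0$. Hence
\[
\Phi(g^{k+1}_j)\le\ip{v}{g^k_j}+2|\PM h^k|\le\Phi(g^k_j)+2|\PM h^k| .
\]
Combining the two cases, we obtain by induction
\[
|g^k_j|\le\Phi(g^k_j)\le2|g^0|+2\Delta/\delta+2\sum_{m\ge0}|\PM h^m|
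\qquad\text{for all }k.
\]
The right side is square integrable. This proves (c).

\medskip
\emph{Step 7. Proof of (d).} We first show that, for each $k$,
\begin{equation}\label{limsup}
\limsup_{l\to\infty}\ip{\gamma^k}{\xi^l}\le d_k\qquad\text{a.s.}
\end{equation}
For almost every $\omega$, the sequence $\xi^l(\omega)$ is bounded,
$\xi^l(\omega)-\zeta^l(\omega)\to0$ and $d_l(\omega)\to0$. Fix such an $\omega$, and let
$z$ be a cluster point of $\xi^l(\omega)$. Then $x^*+z\in C(\omega)$, and \eqref{three}
gives
\[
\ip{f(\omega,x^*+z)-f(\omega,x^*)}{z}=0,\qquad\ip{\nu^*}{z}=0 .
\]
The first equality and (S4) give $f(\omega,x^*+z)=f(\omega,x^*)$. The second gives
$\nu^*\in N_{C(\omega)}(x^*+z)$. Thus $rg^*\in f(\omega,x^*+z)+N_{C(\omega)}(x^*+z)$.
By monotonicity and (B1), $\ip{\gamma^k}{\zeta^k-z}\ge0$. This proves \eqref{limsup}.

We again use induction over the stages. Let $0\le i\le N-1$, and assume that
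$\xi^k_j\to0$ a.s.\ for all $j<i$. Fix $v\in\R^{n_i}$ and define, for $l\ge1$,
\[
\Lambda=\limsup_{k\to\infty}\ip{v}{\xi^k_i},\qquad
\tau_l=\min\{k\ge l:\ip{v}{\xi_i^k}\ge\Lambda-1/l\}.
\]
These variables are $\sF_i$-measurable and a.s.\ finite. The sequence $\xi^{\tau_l}$ is
dominated, so a subsequence converges weakly to some $\bar\xi\in\cL^2$. By dominated
convergence, $\ip{v}{\bar\xi_i}=\Lambda$, and $\bar\xi_j=0$ for $j<i$. For $j\ge i$, the
block $\xi_j^{\tau_l}$ is $\sF_j$-measurable. So this $\bar\xi$ also satisfies
\eqref{xi}, and hence \eqref{tower}.

For $A\in\sF$, \eqref{limsup} and the reverse Fatou lemma give, along the subsequence,
\[
\E[1_A\ip{\gamma^k}{\bar\xi}]=\lim_l\E[1_A\ip{\gamma^k}{\xi^{\tau_l}}]\le\E[1_Ad_k].
\]
Thus $\ip{\gamma^k}{\bar\xi}\le d_k$ a.s. Put $Z_k=\E_i\ip{\xi^k}{\bar\xi}$. By (B2) and
\eqref{tower},
\[
Z_{k+1}\ge Z_k-\pi_k,\qquad
\pi_k:=\E_i\big[\lambda_kd_k+|\PN h^k|\,|\bar\xi|\big]\ge0,\qquad
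\sum_k\E\pi_k<\infty .
\]
By (b), $Z_m\to0$ in $L^1$. Therefore $Z_k\le\sum_{m\ge k}\pi_m$ a.s. Since
$\{\tau_l=k\}\in\sF_i$, we obtain
\[
\E\ip{\xi^{\tau_l}}{\bar\xi}=\sum_{k\ge l}\E\big[1_{\{\tau_l=k\}}Z_k\big]
\le\sum_{m\ge l}\E\pi_m\longrightarrow0 .
\]
Along the subsequence, the left side tends to $\|\bar\xi\|^2$. So $\bar\xi=0$, and
$\Lambda=0$ a.s. Taking for $v$ the coordinate vectors and their negatives gives
$\xi^k_i\to0$ a.s. This completes the induction and the proof of Theorem~\ref{key}.
\qed

\end{document}
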